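# The First-Order Age of Information Region of a Two-User Broadcast Erasure Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) when $K$-symbol updates are broadcast to two users over independent memoryless erasure links with perfect feedback. The success probabilities $0<p_2<p_1<1$ are fixed and $K\to\infty$. Feng and Yang showed that the weak user can have AoI $O(K)$ while the strong user keeps its greedy AoI, and left the region of achievable AoI pairs open. We characterize this region to first order in $K$, over all causal codes, as the limit of finite deterministic scheduling problems with an explicit convergence rate. We then find in closed form the smallest possible constant in the $O(K)$ bound. This constant is attained with feedback from the strong user alone, and the same transmission serves any number of users whose links are at least as good as the weak user's.

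## I. Introduction

The Age of Information at a receiver is the current time minus the generation time of the newest update that it holds [1]. When an update spans many channel symbols, the AoI depends on the code as well as on the sampling policy.

Rateless and fixed-redundancy codes for timely updates over erasure channels are compared in [2]. The decision to abandon an unfinished update is optimized for one user in [3], [4], and for rateless multicast in [5]. Network coding across the streams of different users is studied in [6], [7]. The feedback capacity region of the two-user broadcast erasure channel is found in [8] and extended to a common message in [9]. Hard deadlines are considered in [10].

The closest work is that of Feng and Yang [11]. Their greedy scheme starts a new update whenever the strong user decodes. This gives the strong user AoI $\Delta_1=\frac{3K}{2p_1}+O(1)$, but makes the weak user's AoI $\Delta_2$ exponential in $K$. Their main theorem shows that coding across updates achieves $\Delta_2=O(K)$ with $\Delta_1$ unchanged. They name the AoI region over all coding schemes as the ultimate goal. To our knowledge, neither this region nor the optimal constant in their theorem has been determined.

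In this paper, we determine both to first order in $K$, for fixed $0<p_2<p_1<1$. Theorem 1 gives a variational characterization of the region. Theorem 2 shows that, subject to $\Delta_1=\frac{3K}{2p_1}+o(K)$, the optimal AoI at the weak user is $\Phi K/p_1+o(K)$, where

$$
\Phi=L+\frac n2+\inf_{m\ge1}\frac{n+1+n\theta m(m-1)}{2(mn+1)},\qquad L=\frac{p_1^2(1-p_2)}{p_2^2(1-p_1)}. \tag{1}
$$

Here $n=\lfloor L\rfloor$, $\theta=L-n$, and $m$ is an integer. Consequently, the scheme of [11] is first-order optimal when $\theta\ge1/2$ and strictly suboptimal when $0<\theta<1/2$.

We borrow several tools. Coding over overheard symbols, and giving one user's output to the other in a converse, are as in [8]. Adding fresh random combinations to a symbol repeated for the strong user is an idea of Tan, Mahdaviani and Khisti [12]. Our change of measure follows [13], and the polymatroid extension property is due to Edmonds [14]. The main new step uses that property to turn the entropies of an arbitrary code into a schedule for a simple linear code.

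## II. System Model

We use the model of [11]. Slot $t$ occupies $(t-1,t]$. At each time $g=0,1,\dots$, the source generates an update $\mathbf u_g$. The updates are independent and uniform on $\mathbb F^K$, where $\mathbb F$ is any finite field, of size $Q$.

In slot $t$ the source sends a symbol $x_t\in\mathbb F$. User $i$ observes $y_{i,t}=x_t$ if $v_{i,t}=1$, and an erasure otherwise. The $v_{i,t}$ are independent Bernoulli$(p_i)$ variables, and $\mathbf v_t=(v_{1,t},v_{2,t})$. The input $x_t$ is any function of $\mathbf u_0,\dots,\mathbf u_{t-1}$, the past states $\mathbf v^{t-1}$, and a random seed. The users are given the seed and the states, so they know how each symbol was formed.

At the end of slot $t$, a user may output one time stamp $g<t$ together with a value. The update is *decoded* if this value equals $\mathbf u_g$. Our schemes never output a wrong value, while our converses allow wrong values at no cost. The age $\delta_i(t)$ is $t$ minus the largest time stamp decoded by user $i$, which is initially $0$. Let

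$$\Delta_i=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\delta_i(s)\,ds .$$

The *first-order AoI region* $\mathcal A$ consists of the pairs $(D_1,D_2)$ for which some sequence of schemes has $\limsup_{K\to\infty}\Delta_i/K\le D_i$ for $i=1,2$. It is closed, by a diagonal argument.

We write

$$q_i=1-p_i,\qquad p_0=1-q_1q_2,\qquad \tau_i=1/p_i\quad(i=0,1,2),\qquad a_i=\tau_i-\tau_0 .$$

Then $L=a_2/a_1>1$.

## III. Planned Coding Scheme

### A. Plans

We measure time in units of $K$ slots. A *plan* with horizon $T$ consists of finitely many jobs $j=1,\dots,N$, each representing an update. Job $j$ has a release time $g_j\in[0,T]$ and deadlines $d_{1,j},d_{2,j}\in(g_j,T]\cup\{\infty\}$, at least one of them finite. The *events* are $0$, $T$, the release times and the finite deadlines.

Each job also has a nonincreasing *residual* $r_j$, defined on the events. It equals $1$ at events up to $g_j$, and $0$ at events from $\min_i d_{i,j}$ on. The plan is *feasible* if, for $i=1,2$ and all events $s\le t$,

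$$
\tau_0\sum_j\big(r_j(s)-r_j(t)\big)+a_i\sum_{j:\,d_{i,j}\le t}r_j(s)\le t-s. \tag{2}
$$

A concatenation of feasible plans is feasible, since (2) adds over the parts. Let $N_i$ be the number of finite deadlines of user $i$. Two consequences of (2) are

$$
\tau_i\sum_{j:\,d_{i,j}\le t}r_j(s)\le t-s,\qquad \tau_0N+a_iN_i\le T. \tag{3}
$$

The *plan age* of user $i$ is $A_i(t)=t-\max(\{0\}\cup\{g_j:d_{i,j}\le t\})$. Let $J_i$ be its average over $[0,T]$. Define $\mathcal R_T$ as the closed convex hull of all pairs that are coordinatewise at least $(J_1,J_2)$ for some feasible plan with horizon $T$.

By (3), a plan has $O(T^2)$ variables. Once the order of events is fixed, the constraints are linear and $J_i$ is quadratic. Thus $\mathcal R_T$ is given by finitely many finite-dimensional programs, none of which involves $K$.

Put $e_i(u)=\min(\{T\}\cup\{d_{i,j}:g_j>u\})$. For $t<T$, the age $A_i(t)$ is the length of the set $\{u\ge0:u\le t<e_i(u)\}$. Hence

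$$TJ_i=\int_0^T\big(e_i(u)-u\big)\,du. \tag{4}$$

Deleting a deadline that does not affect $A_i$ preserves feasibility, as does deleting a job left with no finite deadline. In lower bounds we may therefore assume that the plan is *reduced*: each user's jobs have strictly increasing release times and deadlines.

For the $k$th job of user $i$ in a reduced plan, let $\gamma_k$ be the time since that user's previous release, or since $0$. Let $\lambda_k$ be its deadline minus its release time, so that $\lambda_k\ge\tau_i$ by (3). With $z=T-\sum_k\gamma_k$, equation (4) becomes

$$TJ_i=\sum_{k=1}^{N_i}\gamma_k\Big(\lambda_k+\frac{\gamma_k}2\Big)+\frac{z^2}2. \tag{5}$$

### B. From a Plan to a Code

**Proposition 1.** *Suppose a feasible plan with $N_1,N_2\ge1$ is repeated periodically. The pair of long-term average plan ages belongs to $\mathcal A$.*

**Proof:** Let $t_0<t_1<\cdots$ be the events. Divide job $j$ into pieces of sizes $\varphi_{j,k}=r_j(t_{k-1})-r_j(t_k)$, discarding empty pieces. At the start of $[t_{k-1},t_k]$, reserve disjoint stretches of *direct time*, of length $\tau_0\varphi_{j,k}$ for piece $(j,k)$. These fit by (2). The rest of the interval is *repair time*.

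We allocate the repair time separately for each user $i$. A piece with $d_{i,j}<\infty$ requests $a_i\varphi_{j,k}$ units within $[t_{k-1},d_{i,j}]$. Because these windows are intervals, Hall's condition needs to be checked only on intervals $[s,t]$ between events. The requests confined to $[s,t]$ total $a_i\sum_{j:d_{i,j}\le t}r_j(s)$. The repair time there is $t-s-\tau_0\sum_j(r_j(s)-r_j(t))$. Thus Hall's condition is exactly (2), and both allocations exist.

Now stretch time by $K'=K+K^{2/3}$ and round to slots. Assign $\varphi_{j,k}K+O(1)$ symbols of the corresponding update to each piece. The source operates as follows.

- **Direct slots:** Send the symbols of the piece in turn, repeating each until at least one user receives it.
- **Repair slots:** For each user, take from the piece allocated to it a symbol that it lacks and the other user has. Use $0$ if there is none. Send the sum of the two symbols.

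A user that receives a repair symbol subtracts the summand it knows and recovers its own.

Consider a piece of size $\varphi$. Up to $O(1)$, the expected number of its direct slots received by someone is $\varphi K'$. The expected number of its symbols missed by user $i$ is $(1-p_i/p_0)\varphi K=p_ia_i\varphi K$. The expected number of its repair slots received by user $i$ is $p_ia_i\varphi K'$. By Hoeffding's inequality, all deadlines in a period are met with probability $1-e^{-\Omega(K^{1/3})}$.

Periods succeed independently, so the number of periods since the last success has a geometric tail. Failures therefore add only $o(K)$ to the average age. ∎

## IV. Analysis of the AoI Region

We now show that every code behaves, to first order, like a mixture of feasible plans.

Fix $T$ and divide time into windows of $T_K=\lfloor TK\rfloor$ slots. Consider one window, shifted to start at $0$. Condition on the seed, and on all updates and states from before the window. Let $\mathbb P$ be the law of the updates and states in the window, which this conditioning does not change. All estimates below are uniform in the scheme, the window and the conditioning.

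### A. Decoding Records

The *record* $\sigma$ lists the updates that are both generated and decoded in the window. For each such update $W_j$, $j\in[N]=\{1,\dots,N\}$, it gives the generation time $g_j$ and each user's first decoding time $d_{i,j}$, which is $\infty$ if that user does not decode it in the window. The record does not include the values of the updates.

Let $\bar N=\lceil T\rceil+1$. Call a record *typical* if $N<\bar N$ and $\mathbb P(\sigma)\ge(T_K+1)^{-3\bar N-1}$.

**Lemma 1.** *The record is typical with probability $1-o(1)$.*

**Proof:** Fix the states. Each of the $Q^{T_K}$ input sequences determines at most $2T_K$ decoder outputs. Any $\bar N$ fixed outputs with distinct time stamps in the window are all correct with probability $Q^{-K\bar N}$. Thus

$$\mathbb P(N\ge\bar N)\le(2T_K)^{\bar N}Q^{T_K-K\bar N}\le(2T_K)^{\bar N}2^{-K}.$$

There are at most $(T_K+1)^{3\bar N}$ records with $N<\bar N$. The atypical ones among them have total probability at most $1/(T_K+1)$. ∎

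### B. An Entropy Inequality

Fix a typical record and let $\mathbb Q=\mathbb P(\cdot\mid\sigma)$. In nats,

$$\Lambda:=D(\mathbb Q\|\mathbb P)=\ln\frac1{\mathbb P(\sigma)}=O(\log K).$$

All entropies below are taken under $\mathbb Q$, to base $Q$. Put $Z_{i,l}=(\mathbf v_l,y_{i,l})$ for $i=1,2$, and $Z_{0,l}=(\mathbf v_l,y_{1,l},y_{2,l})$. For $U\subseteq[N]$, define

$$h_t(U)=H(W_U\mid Z_0^t).$$

**Lemma 2.** *(a) If $t\le g_j$, then $h_t([N])-h_t([N]\setminus\{j\})\ge K-O(\log K)$.*

*(b) If $0\le s\le t\le T_K$, $i\in\{1,2\}$, and $d_{i,j}\le t$ for all $j\in U$, then*

$$\tau_0\big(h_s([N])-h_t([N])\big)+a_ih_s(U)\le t-s+o(K).$$

**Proof:** (a) Let $G=(W_{[N]\setminus\{j\}},Z_0^t)$. Under $\mathbb P$, the update $W_j$ is uniform and independent of $G$. So $(K-H(W_j\mid G))\ln Q$ is a conditional divergence of $\mathbb Q$ from $\mathbb P$, and is at most $\Lambda$.

(b) We first show that conditioning on $\sigma$ barely changes the channel. Let $\xi_l$ consist of all updates of the window and $\mathbf v^{l-1}$. Let

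$$\kappa_l=D(\mathbb Q_{\xi_l,\mathbf v_l}\,\|\,\mathbb Q_{\xi_l}\times\mathbb P_{\mathbf v_l}).$$

The chain rule gives $\sum_l\kappa_l\le\Lambda$. By Pinsker's inequality, we can couple $\mathbf v_l$ with a state $\mathbf v_l'$ that has the original law, is independent of $\xi_l$, and differs from $\mathbf v_l$ with probability at most $\sqrt{\kappa_l}$.

Form $Z'_{i,l}$ from $\mathbf v'_l$ and $x_l$. For any functions $F,G$ of $\xi_l$, and $i=0,1,2$,

$$I(F;Z'_{i,l}\mid G)=p_iI(F;x_l\mid G).$$

The variables $Z_{i,l}$ and $Z'_{i,l}$ take at most $Q^3$ values. If they differ with probability $\epsilon$, Fano's inequality bounds the entropy of either given the other by $2\sqrt\epsilon+3\epsilon\le5\sqrt\epsilon$. Replacing one by the other changes a conditional entropy by at most this amount. Hence

$$\big|I(F;Z_{i,l}\mid G)-p_iI(F;x_l\mid G)\big|\le10\kappa_l^{1/4}. \tag{6}$$

Over the window, these errors total at most $10T_K^{3/4}\Lambda^{1/4}=o(K)$.

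Since $Z_i^{l-1}$ is a function of $Z_0^{l-1}$,

$$
\begin{aligned}
&I(W_U;x_l\mid Z_i^{l-1})+I(W_{[N]};x_l\mid Z_0^{l-1},W_U)\\
&\qquad\le1-H(x_l\mid Z_i^{l-1},W_U)+H(x_l\mid Z_0^{l-1},W_U)\le1 .
\end{aligned}
$$

Apply (6) to the two mutual informations and sum over $s<l\le t$. Under $\mathbb Q$, user $i$ decodes $W_U$ by time $t$, so $H(W_U\mid Z_i^t)=h_t(U)=0$. The sums telescope to

$$\tau_iH(W_U\mid Z_i^s)+\tau_0\big(h_s([N])-h_s(U)-h_t([N])\big)\le t-s+o(K).$$

Finally, $H(W_U\mid Z_i^s)\ge h_s(U)$. ∎

### C. From Entropies to Residuals

A code may mix updates arbitrarily, so $h_t$ need not be additive over updates. The next lemma replaces it by an additive function that is also monotone in time.

**Lemma 3.** *There are numbers $\rho_j(t)\ge0$, nonincreasing in $t\in\{0,\dots,T_K\}$, such that*

$$\sum_{j\in U}\rho_j(t)\le h_t(U)\quad\text{for all }U\subseteq[N],$$

*with equality for $U=[N]$. Moreover, $\rho_j(t-1)-\rho_j(t)\le3$.*

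**Proof:** Work backward from $t=T_K$, with $\rho(T_K+1)=0$. Since $h_t$ is nonincreasing in $t$, the vector $\rho(t+1)$ satisfies the inequalities at time $t$. Increase its coordinates until it is maximal subject to those inequalities, and call the result $\rho(t)$.

By maximality, every $j$ belongs to a set whose inequality is tight. Since $h_t$ is submodular, a union of tight sets is tight. Thus $[N]$ is tight. It follows that

$$\sum_j\big(\rho_j(t-1)-\rho_j(t)\big)=I(W_{[N]};Z_{0,t}\mid Z_0^{t-1})\le3. \qquad ∎$$

### D. The Region

**Theorem 1.** *For $0<p_2<p_1<1$,*

$$\mathcal A=\bigcap_{T>0}\mathcal R_T.$$

*Moreover, for every $T>0$ and $(J_1,J_2)\in\mathcal R_T$, the pair with coordinates $\big(\sqrt{J_i}+\tau_2\sqrt{2/T}\big)^2$ belongs to $\mathcal A$.*

**Proof:** *Converse.* Take any sequence of typical records with $K\to\infty$. Pass to a subsequence on which $N$ and the pattern of finite decoding times are constant, and all finite times divided by $K$ converge. Take these limits as release times and deadlines. On a further subsequence, $r_j(t)=\lim\rho_j(\lfloor Kt\rfloor)/K$ exists at every event $t$.

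Lemma 3 gives

$$h_t([N])-h_t([N]\setminus\{j\})\le\rho_j(t)\le h_t(\{j\}).$$

By Lemma 2(a), $\rho_j$ therefore equals $K-o(K)$ until $W_j$ is generated. It equals $0$ once $W_j$ is decoded. Its increments are bounded, so time shifts of $o(K)$ do not affect the limits. Hence $r_j$ has the required boundary values, which also forces each deadline to exceed its release time. Lemma 2(b), together with $\sum_{j\in U}\rho_j(s)\le h_s(U)$, yields (2). Thus the limit is a feasible plan.

Fix weights $\alpha_1,\alpha_2\ge0$, and let $V$ be the infimum of $\alpha_1J_1+\alpha_2J_2$ over feasible plans with horizon $T$. The true age in a window is at least the age computed from the record with initial time stamp $0$. Along the subsequence above, the average of the latter age, divided by $K$, tends to $J_i$ by bounded convergence.

Since the sequence of records was arbitrary, every typical record has weighted average age at least $KV-o(K)$, uniformly. Applying Lemma 1 and averaging over windows gives

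$$\alpha_1\Delta_1+\alpha_2\Delta_2\ge KV-o(K). \tag{7}$$

By the separating hyperplane theorem, $\mathcal A\subseteq\mathcal R_T$.

*Achievability.* A *reset* is the feasible plan of horizon $\tau_2$ with one job, released at $0$ and due at both users at time $\tau_2$. Take a finite list of feasible plans with horizon $T$, follow each by a reset, and repeat the list periodically.

Consider one plan in the list. Let $f$ be user $i$'s first deadline in it, or $T$ if there is none. The age exceeds $A_i$ by at most $\tau_2$ before $f$, and equals $A_i$ afterward. Both $f^2/2$ and $A_i(T)^2/2$ are at most $TJ_i$. The area under the age over this plan and the following reset is thus at most

$$TJ_i+\tau_2f+\tau_2\big(A_i(T)+\tau_2\big)+\frac{\tau_2^2}2\le T\Big(\sqrt{J_i}+\tau_2\sqrt{2/T}\Big)^2 .$$

The right side is increasing and concave in $J_i$. Proposition 1 therefore proves the second claim for rational convex combinations of plans, and closedness of $\mathcal A$ extends it to $\mathcal R_T$. Letting $T\to\infty$ gives $\bigcap_T\mathcal R_T\subseteq\mathcal A$. ∎

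**Corollary 1.** *Every point of $\mathcal A$ has $D_i\ge3\tau_i/2$ for $i=1,2$. For $\gamma\in[\tau_1,\tau_2]$, let $D_2^*$ be the least $D_2$ with $(\tau_1+\gamma/2,D_2)\in\mathcal A$, and put $b=a_2/(\gamma-\tau_0)$. Then*

$$\tau_2+\frac{\gamma b}2\le D_2^*\le\frac{3\gamma\lceil b\rceil}2 .$$

*These bounds differ by a factor of at most $3$. The weak user can attain its minimum $3\tau_2/2$ exactly when $D_1\ge\tau_1+\tau_2/2$.*

**Proof:** Fix $c_1,c_2>0$. Bounding the squares in (5) below by tangent lines gives

$$J_i\ge\tau_i+c_i-\frac{c_i^2N_i}{2T}-\frac{(\tau_i+c_i)^2}{2T}.$$

Taking $c_i=\tau_i$ and using $N_i\le T/\tau_i$ proves the first claim.

For general $c_i$, combine the two inequalities with $\tau_0N_1+a_2N_2\le T$ to eliminate $N_1$ and $N_2$. The result is a linear lower bound on $(J_1,J_2)$, so it holds on $\mathcal R_T$. Letting $T\to\infty$, every point of $\mathcal A$ satisfies

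$$\frac{2\tau_0(\tau_1+c_1-D_1)}{c_1^2}+\frac{2a_2(\tau_2+c_2-D_2)}{c_2^2}\le1 .$$

The choice $c_i=2(D_i-\tau_i)$ gives the lower bound.

For the upper bound, take $T=\gamma\lceil b\rceil$ and release $\lceil b\rceil$ jobs at times $0,\gamma,2\gamma,\dots$. Each is due at user 1 a time $\tau_1$ after its release. The first is also due at user 2 at time $T$. The only nontrivial case of (2) is $\tau_0\lceil b\rceil+a_2\le T$, which holds by the definition of $b$. Now apply Proposition 1.

The factor $3$ follows from $\gamma\lceil b\rceil\le\gamma b+\tau_2$. Both bounds equal $3\tau_2/2$ at $\gamma=\tau_2$, and the lower bound is larger for $\gamma<\tau_2$. ∎

## V. Pipelined Adaptive Coding Scheme

We turn to the other end of the region, where the strong user keeps its greedy AoI. In [11], the weak user waits after each decoding until the strong user starts a new update. Our scheme lets it move on immediately to an update that it has already partly overheard, and waits only after every $m$th decoding.

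Let $\mu_m$ be the fraction in (1) and let $\mu=\inf_m\mu_m$, so that $\Phi=L+n/2+\mu$. We can write

$$\mu_m=\frac{(n+1)\cdot\frac12+n\sum_{j=1}^{m-1}j\theta}{(n+1)+(m-1)n}. \tag{8}$$

Thus $\mu_1=1/2$, and $\mu_m$ is a weighted average of $\mu_{m-1}$ and $(m-1)\theta$.

If $\theta>0$, the infimum is attained, and we take $m$ to be the smallest minimizer. Then either $m=1$ or $(m-1)\theta<\mu_m<1/2$. In both cases $m\theta<1$. If $\theta=0$, then $\mu=0$, and we take $m$ to be an arbitrarily large constant.

A *round* is a run of slots ending with a reception by user 1. An *epoch* consists of $K$ rounds, and its update is the one generated at its start. A *cycle* consists of $mn+1$ epochs, numbered from $0$. Let $R=\lceil LK+K^{2/3}\rceil$. Since $m\theta<1$, we have $mR\le(mn+1)K$ for large $K$. Each cycle proceeds as follows.

- **Targets:** For $j=1,\dots,m$, target $j$ is the update of epoch $(j-1)n$. It is *active* during rounds $(j-1)R+1,\dots,jR$ of the cycle.
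- **Transmission:** In every slot of the $k$th round of an epoch, send the $k$th symbol of the epoch's update plus a *mask*.
- **Mask:** The mask is a linear combination of the symbols of the active target that user 1 obtained in earlier rounds. Its coefficients are uniform and drawn afresh in each slot. If no target is active, the mask is $0$.

Only the feedback of user 1 is used.

## VI. Analysis of the AoI at Both Users

User 1 can remove every mask. It decodes each update after exactly $K$ receptions, and a new update starts at once. Its age thus has the same sample path as under the greedy scheme. The epoch length is negative binomial, so the renewal-reward theorem gives $\Delta_1=(3K+q_1)/(2p_1)$.

### A. Upper Bound on $\Delta_2$

**Lemma 4.** *With probability $1-o(1)$, user 2 decodes every target $j$ of a cycle by the end of round $jR$.*

**Proof:** Let $\nu$ be the number of receptions of user 2 in a round. These counts are i.i.d. across rounds and have exponential tails. Wald's identity gives $\mathbb E\nu=p_2/p_1$. Considering the first slot received by either user gives $\mathbb P(\nu\ge1)=p_2/p_0$. Therefore

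$$\mathbb E(\nu-1)^+=p_2a_1,\qquad \mathbb P(\nu=0)=p_2a_2=Lp_2a_1 .$$

Once the earlier targets are substituted, user 2 has two kinds of equations in target $j$ by the end of round $jR$.

1. The first reception in the $k$th round of the target's epoch expresses its $k$th symbol in terms of its earlier symbols. This holds because the target active in that round has index at most $j$.
2. In a round where target $j$ is active, subtracting the first reception from the others gives $(\nu-1)^+$ equations. Their coefficients are uniform on the symbols in the mask. Given the states, these coefficient vectors are independent of one another and of the equations of the first kind.

We bound the probability that the homogeneous system has a nonzero solution. Let $M_k$ count the positions $k'\ge k$ of the target in whose rounds user 2 received nothing. Let $E_k$ count the equations of the second kind from rounds after that of position $k$.

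Equations of the first kind leave at most $Q^{M_k}$ candidate solutions whose first nonzero coordinate is $k$. Each candidate satisfies those $E_k$ equations with probability $Q^{-E_k}$. Given the states, the failure probability is thus at most $\sum_{k=1}^KQ^{M_k-E_k}$.

Position $k$ is sent in round $(j-1)nK+k\le(j-1)R+k$. So at least $R-k$ active rounds follow it, and

$$\mathbb E[E_k-M_k]\ge p_2a_1\big(R-k-L(K-k+1)\big)\ge p_2a_1(K^{2/3}-1).$$

Apply Bernstein's inequality to each $E_k$ and $M_k$. With probability $1-o(1)$, we have $E_k-M_k\ge p_2a_1K^{2/3}/2$ for all $k$ and all $m$ targets. On this event, the failure probability tends to zero. ∎

**Proposition 2.** *For fixed $m$ with $m\theta<1$, the pipelined scheme has*

$$\Delta_2\le\tau_1K\Big(L+\frac n2+\mu_m\Big)+o(K).$$

**Proof:** Call a cycle *regular* if all the linear systems in Lemma 4 have full rank and, for every $l$, round $l$ ends within $K^{2/3}$ slots of time $\tau_1l$ from the start of the cycle. The states and coefficients of different cycles are i.i.d., and a cycle is regular with probability $1-o(1)$.

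Suppose a cycle and its predecessor are regular. Measure time in units of $\tau_1K$, and ignore errors of $o(1)$. Target 1 is generated $n+1$ units after the previous target and has delay at most $L$. Target $j\ge2$ is generated $n$ units after the previous target and has delay at most $L+(j-1)\theta$. As in (5), the area under the age in the cycle is at most

$$(n+1)\Big(L+\frac{n+1}2\Big)+\sum_{j=1}^{m-1}n\Big(L+j\theta+\frac n2\Big)=(mn+1)\Big(L+\frac n2+\mu_m\Big).$$

In general, the age at the start of a cycle is at most the total length of the cycles back to and including the last regular one, or back to time $0$. In slots, this total has $L^2$ norm $O(K)$, and it is independent of the current cycle. Each cycle's area therefore has $L^2$ norm $O(K^2)$. By the Cauchy–Schwarz inequality, the irregular cases contribute $o(K^2)$ to its expectation.

Cycle lengths are i.i.d., with exponential tails and mean $\tau_1K(mn+1)$. Dividing the bound on the expected area by this mean proves the claim. ∎

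### B. A Queue with Integer Release Times

We will see that, when user 1 is served at full rate, user 2 faces a queue with service time $L$ whose jobs can be released only at integer times. We first bound the age in this queue.

**Lemma 5.** *Let $0=k_0<k_1<\dots<k_I\le B$ be integers. Put $\ell_j=k_j-k_{j-1}$ and*

$$t_j^*=\max_{1\le j'\le j}\big(k_{j'}+(j-j'+1)L\big).$$

*Then, with $C=\Phi^2+(n+1)/2$,*

$$\sum_{j=1}^I\ell_j\Big(t_j^*-k_j+\frac{\ell_j}2\Big)+\frac{(B-k_I)^2}2\ge\Phi B-C .$$

**Proof:** Subtract $\Phi\ell_j$ from the $j$th summand, and $\Phi(B-k_I)$ from the final term. The first summand and the final term are then each at least $-\Phi^2/2$.

Put $w_j=t_j^*-k_j-L\ge0$. For $j\ge2$ we have $w_j\ge w_{j-1}+L-\ell_j$, and the $j$th summand has become

$$\ell_j\Big(w_j+\frac{\ell_j-n}2-\mu\Big).$$

Call $j\ge2$ *long* if $\ell_j\ge n+1$, and *short* otherwise. Since $\mu\le1/2$, a long index contributes at least $(n+1)(1/2-\mu)\ge0$.

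The $h$th index in a maximal run of short indices has $w_j\ge h\theta$. If $\ell_j=n$, it contributes at least $n(h\theta-\mu)$. If $\ell_j<n$, then $w_j\ge n-\ell_j$, and its contribution is nonnegative. A run therefore contributes at least

$$-n\sum_{h\ge1}(\mu-h\theta)^+\ge-(n+1)\Big(\frac12-\mu\Big).$$

This inequality follows from (8), because $\mu\le\mu_m$ for every $m$. Every run except possibly the first is preceded by a long index, which offsets it. The first run loses at most $(n+1)/2$. ∎

### C. Lower Bound on $\Delta_2$

**Proposition 3.** *If $(3\tau_1/2,D_2)\in\mathcal R_T$ for every $T$, then $D_2\ge\tau_1\Phi$.*

**Proof:** Rescale time so that $\tau_1=1$. Then $\tau_0+a_1=1$ and $a_2=La_1$. Consider a reduced feasible plan with horizon $T$.

*Step 1: A small $J_1$ forces nearly periodic releases.* Rearranging (5) for user 1 gives

$$
E:=T\Big(J_1-\frac32\Big)+2=\sum_{k=1}^{N_1}\Big[\gamma_k(\lambda_k-1)+\frac{(\gamma_k-1)^2}2\Big]+\frac{T-N_1}2+\frac{(z-2)^2}2 . \tag{9}
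$$

By (3), $\lambda_k\ge1$ and $T-N_1\ge\tau_0(N-N_1)$, so all terms are nonnegative. In particular, $N_1\ge T-2E$, and at most $2E/\tau_0$ jobs are due at user 2 only.

Fix an integer $B$ and $0<\varepsilon\le1/2$. By (9), at most $2E/\varepsilon^2$ jobs of user 1 violate either of

$$|\gamma_k-1|\le\varepsilon,\qquad\lambda_k\le1+\varepsilon. \tag{10}$$

Divide the jobs of user 1 into consecutive blocks of $B$ jobs, discarding any remainder. The *span* of a block runs from the preceding release of user 1 (or time $0$) to the block's last release, excluding the left endpoint. Call a block *good* if all its jobs satisfy (10) and no job due only at user 2 is released in its span. There are at least $T/B-1-cE$ good blocks, where $c=2+2/\varepsilon^2+2/\tau_0$.

*Step 2: In a good block, user 2 faces the queue of Lemma 5.* Shift time so that the span starts at $g_0=0$. Number the block's jobs $1,\dots,B$, with release times $g_k$ and user-1 deadlines $d_k$. With $\eta=B\varepsilon$, condition (10) gives

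$$|g_k-k|\le\eta,\qquad d_B-g_k\le B-k+1+\eta .$$

Let $k_1<\dots<k_I$ be the jobs of the block that are due at user 2 by time $d_B$. Let $t_1<\dots<t_I$ be their user-2 deadlines.

Fix $j'\le j$, and put $k=k_{j'}$, $s=g_k$ and $t=t_j$. Applying (3) to user 1 on $[t,d_B]$ gives $\sum_{l=k}^Br_l(t)\le d_B-t$. These jobs have $r_l(s)=1$, so

$$\sum_{l=k}^B\big(r_l(s)-r_l(t)\big)\ge B-k+1-(d_B-t)\ge t-s-\eta .$$

Now (2) for user 2 on $[s,t]$ implies

$$\tau_0(t-s-\eta)+a_2(j-j'+1)\le t-s .$$

Equivalently, $t-s\ge(j-j'+1)L-\tau_0\eta/a_1$. Using $s\ge k_{j'}-\eta$ and maximizing over $j'$, we obtain

$$t_j\ge t_j^*-\eta/a_1 .$$

*Step 3: The area over a good block.* Since the plan is reduced and the block is good, $e_2(u)=t_j$ on $[g_{k_{j-1}},g_{k_j})$, and $e_2(u)\ge g_B$ on $[g_{k_I},g_B)$.

Put $e_k^*=t_j^*$ for $k_{j-1}<k\le k_j$, and $e_k^*=B$ for $k>k_I$. The interval $[g_{k-1},g_k)$ has length at least $1-\varepsilon$. The mean of $e_2(u)-u$ on it is nonnegative, and is at least $e_k^*-k+\frac12-2\eta/a_1$.

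The sum of $e_k^*-k+\frac12$ over $k=1,\dots,B$ is the left side in Lemma 5. Each good block therefore contributes at least

$$S=(1-\varepsilon)\big(\Phi B-C-2B^2\varepsilon/a_1\big)$$

to the integral (4) for user 2.

*Step 4: Taking limits.* Choose $B$ large and then $\varepsilon$ small, so that $S>0$. Steps 1 and 3 give

$$TJ_2+cS\Big(T\Big(J_1-\frac32\Big)+2\Big)\ge S\Big(\frac TB-1\Big).$$

This inequality is linear in $(J_1,J_2)$ with positive coefficients, so it holds on $\mathcal R_T$. Substituting $(3/2,D_2)$ and letting $T\to\infty$ gives $D_2\ge S/B$. Now let $\varepsilon\to0$, and then $B\to\infty$. ∎

Together, the two bounds give the sharp form of [11, Theorem 2].

**Theorem 2.** *Fix $0<p_2<p_1<1$, let $\Phi$ be given by (1), and let $K\to\infty$.*

*(a) Using feedback from user 1 only, the pipelined scheme gives user 1 its greedy age on every sample path, and achieves*

$$\Delta_2=\frac{\Phi K}{p_1}+o(K).$$

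*(b) Every sequence of schemes with $\Delta_1\le\frac{3K}{2p_1}+o(K)$ has $\Delta_2\ge\frac{\Phi K}{p_1}-o(K)$. This includes nonlinear schemes that use feedback from both users.*

**Proof:** For (b), let $D_2$ be any finite subsequential limit of $\Delta_2/K$. By (7), $(3\tau_1/2,D_2)$ lies in every $\mathcal R_T$, so Proposition 3 applies. For (a), combine (b) with Proposition 2, using the $m$ chosen in Section V. If $\theta=0$, let $m\to\infty$ sufficiently slowly with $K$. ∎

## VII. Numerical Results

We compare Theorem 2 with the scheme of [11] for noninteger $L$. The first phase of that scheme lasts $\tau_1K+o(K)$ slots and gives user 2 a fraction $p_2/p_1$ of the equations it needs. By [11, Proposition 1] and the renewal-reward theorem, the second phase supplies $q_1p_2^2/p_0$ equations per slot.

By the law of large numbers, user 2 then decodes after $\tau_1LK+o(K)$ slots, and a cycle lasts $\tau_1\lceil L\rceil K+o(K)$ slots. Its AoI is $\tau_1K(L+\lceil L\rceil/2)+o(K)$, which corresponds to $m=1$ in (1).

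By (8), $m=1$ is optimal exactly when $\theta\ge1/2$. For $0<\theta<1/2$, pipelining is strictly better, and the saving tends to $25\%$ as $L\downarrow1$. The table gives the limits of $\Delta_2/K$, computed from the formulas.

| $(p_1,p_2)$ | $L$ | Best $m$ | Scheme of [11] | Optimum (Theorem 2) | User 2 served alone |
|---|---|---|---|---|---|
| $(0.5,\,0.49)$ | 1.062 | 5 | 4.124 | 3.664 | 3.061 |
| $(0.5,\,0.4)$ | 1.875 | 1 | 5.750 | 5.750 | 3.750 |
| $(0.7,\,0.4)$ | 6.125 | 3 | 13.750 | 13.468 | 3.750 |

For the last row, Theorem 2 and Corollary 1 give the two corners of $\mathcal A$ as $(2.143,\,13.468)$ and $(2.679,\,3.750)$. A $25\%$ increase in the strong user's AoI thus reduces the weak user's AoI by a factor of about $3.6$.

## VIII. Discussion and Extension

Theorem 2 extends to $M$ users with independent links, where $p_i\ge p_2$ for all $i\ge3$. Each additional user can discard receptions at random to imitate user 2. The pipelined scheme uses no feedback from these users, so all of them achieve $\Delta_i\le\Phi K/p_1+o(K)$, with an error term independent of $M$. Conversely, their channel states can be treated as part of the seed in Theorem 2(b). Hence, subject to $\Delta_1\le\frac{3K}{2p_1}+o(K)$, the optimal value of $\max_{i\ge2}\Delta_i$ is $\Phi K/p_1+o(K)$ for every $M\ge2$.

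All our optimality statements are first order in $K$. Between the two corners, Theorem 1 describes the boundary exactly but not in closed form, and the explicit bounds of Corollary 1 can differ by a factor of up to $3$. An explicit boundary, the second-order terms, and the full region for three or more users remain open.
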